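# CALIBRATING THE WAITING WEIGHT OF A TRANSIT CORRIDOR: A CLASSIFICATION OF STOPPING PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the hyperpath model of Nguyen and Pallottino, waiting time enters the travel cost through a single weight b. We study the dependence on b for one origin-destination pair on a one-way corridor with n stops, a fixed number of lines and flow-independent travel times. If all lines serve all stops, or if every boarding stop is served by exactly two lines, the shortest hyperpath length has polynomially many breakpoints, and b can be fitted to passenger counts in polynomial time. For every other connected stopping pattern, such as two local lines and one express, the worst case has 2^Θ(n) breakpoints, and it is NP-complete to decide whether some b in [2,3] reproduces two given counts. These lower bounds hold with equal frequencies and, for one pattern on four lines, with bounded integer travel times.

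Keywords: transit assignment, hyperpath, parametric shortest paths, calibration, lower bounds.

## RÉSUMÉ

Nous classons les schémas de desserte connexes d'un corridor d'autobus, à coûts constants et à nombre de lignes fixé, selon l'effet du poids attribué à l'attente. Pour deux familles de schémas, ce poids se calibre en temps polynomial. Pour tous les autres, le nombre de points de rupture peut être exponentiel et la calibration est NP-complète.

## 1. INTRODUCTION

Before a transit assignment model can be used, someone must decide how much a minute of waiting costs relative to a minute of riding.

Consider a planner who has counted the passengers alighting at a few stops of one street. The lines, frequencies and running times are known, and only the weight b of waiting time is missing. Since there is one unknown, it is natural to follow the passengers' optimal choices as b increases, and to stop when the predicted flows agree with the counts. The question is how long this search, or any other, may take.

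For a given b the choices are well understood. Chriqui and Robillard (1975) determined the attractive lines at a single stop. Nguyen and Pallottino (1985) and Spiess and Florian (1989) treated whole networks. Nguyen and Pallottino showed that a shortest hyperpath costs little more to compute than a shortest path, and concluded that many techniques for paths should extend to hyperpaths. They take b as given.

For paths, the effect of one parameter is also known. Gusfield (1980) proved that the shortest path length in an n-node graph with affine arc lengths has n^O(log n) breakpoints. Carstensen (1983) matched this bound, and Gajjar and Radhakrishnan (2019) did so in planar graphs. On an uncongested road network, the planner's search therefore takes quasi-polynomial time.

Broader models can behave worse. Murty (1980) found exponentially many breakpoints in parametric linear programs. For Markov decision processes, Etessami et al. (2008) transferred the lower bound for paths, and Zhang, Cheng and Conitzer (2022) note that the trade-off curves of their constrained model can have exponentially many pieces. Nielsen, Andersen and Pretolani (2003) gave algorithms for bicriterion hyperpaths. None of this settles the transit case. There the second criterion cannot be chosen freely, because the frequencies determine both the waiting times and the boarding probabilities.

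This paper answers the question for corridors with a fixed number of lines. The answer depends only on which sets of lines may share a stop. When all lines stop everywhere, the attractive sets grow with b and the number of breakpoints is linear. With two local lines and one express, the number can be exponential and calibration is NP-complete. Every connected stopping pattern is classified. In particular, the analogy between paths and hyperpaths does not extend to parametric analysis.

Three ideas are borrowed. Repeated folding of an interval is used for neural networks by Telgarsky (2016). Carrying a piecewise affine function as a difference of two convex, or concave, functions appears in Zhang, Naitzat and Lim (2018). Encoding Partition by perturbing two exponential constructions follows Disser and Skutella (2015). The contribution here is to determine exactly when the common-lines rule can perform a fold, and what follows from it.

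Section 2 defines corridors and the calibration problem. Section 3 gives the classification. Section 4 treats small integer data and several classes of passengers. The appendix contains all the proofs.

## 2. CORRIDORS AND PARAMETRIC HYPERPATHS

A *corridor* has k lines running past the stops n, n−1, …, 0, in that order. One unit of demand travels from stop n to stop 0, which all lines serve. We write:

- φ_ℓ > 0 for the frequency of line ℓ;
- L_i for the set of lines serving stop i ≥ 1;
- c_iℓ > 0 for the travel time of line ℓ from stop i to stop i−1;
- b > 0 for the weight of waiting time.

At stop i the graph has a stop node and, for each line, an arrival node joined to a departure node. For ℓ ∈ L_i, an alighting arc leads from the arrival node to the stop node, and a boarding arc leads from the stop node to the departure node. These arcs cost nothing. An arc of cost c_iℓ joins the departure node to the line's next arrival node. The graph is acyclic.

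A hyperpath H chooses a nonempty set T ⊆ L_i at each stop node that it reaches, and one outgoing arc at each other node before the destination. At a stop, the mean wait is 1/Σ_{ℓ∈T} φ_ℓ, and the passengers divide among the lines of T in proportion to their frequencies. The cost of H is R_H + bW_H, where R_H and W_H are its mean riding and waiting times. Thus

S(b) = min_H (R_H + bW_H)

is concave and piecewise affine. A *breakpoint* is a point where its slope changes. An *equilibrium flow* is a convex combination of the arc flows of shortest hyperpaths.

The *label* of a node is its shortest hyperpath length to the destination, viewed as a function of b. Let v_ℓ be the departure labels at stop i, and σ the label of the stop node. The optimality equations of Nguyen and Pallottino (1985, Theorem 6) give

σ = min_{∅≠T⊆L_i} (b + Σ_{ℓ∈T} φ_ℓ v_ℓ) / Σ_{ℓ∈T} φ_ℓ.  (1)

Equivalently, σ is the unique root of

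Σ_{ℓ∈L_i} φ_ℓ max(σ − v_ℓ, 0) = b.  (2)

The arrival labels are obtained by

v_ℓ ← min(v_ℓ, σ) for ℓ ∈ L_i,  (3)

the other lines keeping their labels. Adding c_{i+1,ℓ} gives the departure labels at stop i+1.

Every node of a hyperpath is visited with positive probability. Hence a hyperpath is shortest exactly when it makes a minimizing choice at each of its nodes. In particular, a line with v_ℓ > σ is not boarded, and its riders alight if it serves the stop.

An intermediate stop served by only one line changes no label, so we assume |L_i| ≥ 2.

**Definition 1** - A *stopping pattern* 𝒫 is a family of subsets of {1,…,k}, each of size at least two. A *𝒫-corridor* has L_i ∈ 𝒫 for all i ≥ 1. The pattern is *connected* if, whenever the lines are divided into two nonempty groups, some member of 𝒫 meets both.

Passengers never leave the connected group of lines in which they start, so only connected patterns need be considered. The pattern is fixed throughout, and implied constants may depend on it.

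**Definition 2** - An instance of *calibration* consists of a 𝒫-corridor, a closed interval of positive weights, and counts on some arcs, all data being rational. The question is whether some b in the interval admits an equilibrium flow with these counts.

## 3. CLASSIFYING THE STOPPING PATTERNS

**Definition 3** - A connected pattern is *all-stop* if it has one member, *pairwise* if all its members have size two, and *mixed* if it is neither.

The smallest mixed pattern is {{p,q,e},{p,q}}, with local lines p, q and an express e. We call it the *express pattern*. The results of this section are as follows.

| Pattern | Breakpoints, worst case | Calibration |
|---|---|---|
| all-stop | at most (k−1)n | polynomial |
| pairwise | O(n^(1+log₂k)) | polynomial |
| mixed | 2^Θ(n) | NP-complete |

The upper bounds hold for arbitrary frequencies.

**Theorem 1** - On an all-stop corridor, the attractive set {ℓ : v_ℓ < σ} of each stop is nondecreasing in b, and S has at most (k−1)n breakpoints.

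**Theorem 2** - On a pairwise corridor, S has O(n^(1+log₂k)) breakpoints.

**Theorem 3** - For every fixed pattern, calibration is in NP. For all-stop and pairwise patterns it is solvable in polynomial time.

For mixed patterns we construct arcs whose flow is switched on and off, as b varies, in a prescribed way.

**Definition 4** - A *filter* of length r ≥ 1 consists of rationals a_1,…,a_r ∈ [0,1) and θ ∈ (0,1), with a_i ≥ a_{i+1} + … + a_r for i ≥ 2. Put

D(a) = {a_1 ± a_2 ± … ± a_r}.

An arc *realizes* the filter if, for b ∈ [2,3], every equilibrium flow on it is

1 when dist(b−2, D(a)) < θ, and 0 when dist(b−2, D(a)) > θ.  (4)

**Theorem 4** - Let 𝒫 be mixed. Given a list of filters, one can construct in polynomial time a 𝒫-corridor with unit frequencies in which each filter is realized by an alighting arc. A filter of length r takes at most 10r+3 stops, and 6r+3 stops for the express pattern.

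The mechanism is simple. A stop with two attractive lines produces the mean of two labels, and a choice between staying and alighting produces their minimum. The mean minus the minimum is half their absolute difference. The express carries the mean past the stop where the minimum is formed. Forced transfers between the local lines then restore the multiple of b needed to repeat the operation.

**Theorem 5** - For every mixed pattern, the largest number of breakpoints on corridors with at most n stops is 2^Θ(n). For the express pattern, there is a corridor with unit frequencies, n = 6r+3, and at least 2^r breakpoints in [2,3].

**Theorem 6** - For every mixed pattern, calibration is NP-complete. More precisely, given a corridor with unit frequencies and two alighting arcs, it is NP-hard to distinguish the following cases:

1) for some b ∈ [2,3], every equilibrium flow equals 1 on both arcs;
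2) for each b ∈ [2,3], one of the two arcs carries no flow in any equilibrium.

The distinction remains NP-hard when every arc cost is increased by ε(1+x), where x is the flow on the arc and ε > 0 is a rational given in the input.

Thus it is hard to fit the two counts even within any error smaller than the whole demand. In the last statement the costs are positive and strictly monotone, so the equilibrium arc flow is unique (Nguyen and Pallottino, 1985, Theorem 4). The difficulty is therefore not caused by multiple equilibria.

## 4. SMALL DATA AND SEVERAL CLASSES OF PASSENGERS

The travel times in Theorem 4 have long binary expansions. For paths, large numbers or long expansions are necessary for any superpolynomial bound: if the arc lengths have integer slopes in {0,…,C}, there are at most Cn breakpoints. Hyperpaths do not need them.

**Theorem 7** - Let 𝒫 consist of all sets of two or three out of four lines. There is an absolute constant C such that, on 𝒫-corridors with unit frequencies and travel times in {1,…,C}, the number of breakpoints in [2,3] can be 2^Ω(n), and distinguishing cases 1) and 2) of Theorem 6 is NP-hard.

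Nguyen and Pallottino save memory by storing only the aggregated arc flows and the total waiting cost. Suppose that there are K classes of passengers, each with unit demand and its own weight. Treating them separately takes O(nK) operations, and one might hope that aggregation saves time as well.

We use algebraic computation trees, which allow real arithmetic, square roots and sign tests. The tree may be built for the given corridor, so preprocessing is free.

**Theorem 8** - For every mixed pattern and all sufficiently large n, there is a corridor with at most n stops, and an arc in it, with the following property. Every algebraic computation tree that takes b_1,…,b_K ∈ [2,3] and returns the aggregated flow on that arc at some equilibrium has depth Ω(nK). For any arc of an all-stop or pairwise corridor with n ≥ 2, depth O(K log n) suffices.

## CONCLUSION

Shortest hyperpaths resemble shortest paths as long as the waiting weight is fixed. When it varies, corridors retain polynomial behaviour in exactly two situations: the lines share all their stops, or they meet only in pairs. Every other connected pattern admits exponentially many breakpoints and an NP-complete calibration problem.

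These are worst-case results about passengers who minimize exactly. The examples use many transfers and exponentially narrow ranges of b. They do not prevent the approximation of costs, since a hyperpath that is shortest at b is within a factor 1+η of the optimum throughout [b,(1+η)b]. They show that the flows, which are what a planner observes, have no such stability.

## Appendix A

We first record what happens at a stop served by two lines ℓ and j. Evaluating the left side of (2) at σ = v_ℓ shows that riders of ℓ strictly prefer to stay if v_ℓ < v_j + b/φ_j. They strictly prefer to alight if the reverse strict inequality holds, and then σ = v_j + b/φ_j. Hence (3) becomes

v_ℓ ← min(v_ℓ, v_j + b/φ_j),  (A.1)

and symmetrically for j.

### Theorem 1 - All-stop corridors

**Proof** - All labels are continuous and piecewise affine. Exclude the finitely many b at which some label is not differentiable, or the set T = {ℓ : v_ℓ < σ} of some stop is not locally constant. At a given stop, let w_ℓ be the derivative of the departure label v_ℓ, and let w* = max w_ℓ. We show by induction on the stop that

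Σ_ℓ φ_ℓ (w* − w_ℓ) ≤ 1.  (A.2)

At stop 1 all the w_ℓ vanish. Assume (A.2) at stop i. Differentiating (2) gives

Σ_{ℓ∈T} φ_ℓ (σ′ − w_ℓ) = 1 ≥ Σ_{ℓ∈T} φ_ℓ (w* − w_ℓ),

so σ′ ≥ w*. Every line serves the stop. The derivatives at stop i+1 are therefore w_ℓ for ℓ ∈ T and σ′ for ℓ ∉ T. Their maximum is at most σ′, so the new left side of (A.2) is at most Σ_{ℓ∈T} φ_ℓ(σ′ − w_ℓ) = 1.

Thus σ′ ≥ w* at every stop, and each σ − v_ℓ is nondecreasing in b. Each set T is nonempty and grows with b, so it changes at most k−1 times. On an interval where none of the n sets changes, all labels are affine by (2), (3) and induction. ∎

### Theorem 2 - Pairwise corridors

**Proof** - By (A.1), the line labels are ordinary shortest path lengths in a layered graph with k nodes per layer and affine arc lengths. We apply Gusfield's halving argument.

Let N(h) be the largest number of affine pieces in the distance between two nodes at most h layers apart. Then N(1) = 1. Splitting at a middle layer writes a distance as a minimum of at most k sums of two concave functions, so N(2h) ≤ 2kN(h). Hence N(n) ≤ (2k)^⌈log₂n⌉.

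Each line label has at most kN(n) pieces. Only three sets T occur in (1), so each stop label has at most 4kN(n) pieces. ∎

### Theorem 3 - Upper bounds for calibration

**Proof** - The cost of a hyperpath is affine in b and at least S. This gives the following fact.

(A.3) A hyperpath that is shortest at an interior point of an interval on which S is affine is shortest on the whole closed interval.

It therefore suffices to test the ends of the input interval and the breakpoints inside it. The numbers R_H and W_H have polynomial binary length, since a common denominator is obtained by multiplying the denominators that occur at the n stops. The candidate weights thus have polynomial length too.

For a candidate b, compute the labels. Introduce a nonnegative variable for each node and each minimizing choice at it, representing the flow that makes this choice. There are O(n) variables. Arc flows are linear in them, and we impose flow conservation and the counts.

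An equilibrium flow with these counts gives a solution of this system. Conversely, given a solution, select a choice independently at each node with positive flow, with probabilities proportional to the variables. This yields a random shortest hyperpath. Since the graph is acyclic, induction in topological order shows that its expected arc flow is the given one. Each test is therefore a linear feasibility problem, and calibration is in NP.

For all-stop and pairwise patterns, the preceding proofs bound the number of pieces of every label. The labels can then be computed as explicit functions, stop by stop, in polynomial time, and all candidates can be tested. ∎

### Theorem 4 - Realizing filters

**Proof** - *Reduction to two patterns.* A mixed pattern has a member A with |A| ≥ 3, and at least one other member. By connectedness, some member B ≠ A meets A. There are two cases.

a) If |A∩B| ≥ 2, take p, q in A∩B and e in exactly one of A and B. On these three lines, the available stop types include {p,q,e} and {p,q}.

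b) If A∩B = {e}, take p, q in A∖B and m in B∖A. On these four lines, the available types include {p,q,e} and {e,m}.

*Shifts and masks.* All frequencies are 1, and b ranges over [2,3]. We build the corridor from the destination upstream, following the computation of the labels.

Between two stops we may add any constants to the line labels, by choosing the travel times. We call this a *shift*. Negative times are allowed during the construction. At the end we add one large constant to all times, which changes no choice, because every trip covers each segment exactly once.

A served line is *masked* at a stop if it is shifted so that its departure label exceeds that of some unmasked served line j by at least 4 throughout [2,3]. Since σ ≤ v_j + 3, a masked line contributes nothing to (2). Nobody boards it, its riders alight, and its label becomes σ. Lines other than those selected in a) or b) are masked wherever they stop, and so are never used.

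*Three moves.* Each move takes one stop. All served lines not named in the move are masked.

- **F(j).** The label v_j is unchanged, and every other served line receives v_j + b.
- **M(ℓ,j)**, used when v_j ≤ v_ℓ + b. By (A.1), v_ℓ becomes min(v_ℓ, v_j + b), and v_j is unchanged.
- **A(ℓ,j)**, used when |v_ℓ − v_j − γ| ≤ 2 on [2,3] for a constant γ. The labels v_ℓ and v_j are unchanged, and every other served line receives (v_ℓ + v_j + b)/2.

To perform A(ℓ,j), shift ℓ by −γ. The two labels now differ by at most b. Hence (2) gives σ = (v_ℓ − γ + v_j + b)/2, which is at least both of them. After the stop, shift ℓ by γ and the masked lines by γ/2.

*The fold.* Say that the corridor *carries* a function u if v_p − v_q = b + u, where the names p and q may be exchanged. A shift adds any constant to u. We claim that a corridor carrying u, with |u| ≤ 1, can be extended to carry −|u|/4.

Let Q be the current label of q, and put Y = Q + b + min(u,0). In case a), append six stops.

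| Step | Type | Move | New label |
|---|---|---|---|
| 1 | {p,q,e} | A(p,q) | v_e = Q + b + u/2 = Y + ∣u∣/2 |
| 2 | {p,q} | M(p,q) | v_p = Y |
| 3 | {p,q} | F(p) | v_q = Y + b |
| 4 | {p,q} | F(q) | v_p = Y + 2b |
| 5 | {p,q} | F(p) | v_q = Y + 3b |
| 6 | {p,q,e} | A(q,e) | v_p = Y + 2b + ∣u∣/4 |

Before steps 1 and 2 we have v_p − v_q = b + u ∈ [1,4]. So step 1 is valid with γ = 2, and step 2 is valid. Before step 6 we have v_q − v_e = 3b − |u|/2 ∈ [5.5, 9], so γ = 7 works. At the end, v_q − v_p = b − |u|/4, as claimed.

In case b), append ten stops:

- Perform step 1.
- Perform F(e) at a stop {e,m}, so that v_m = Y + |u|/2 + b.
- At stops {p,q,e}, perform M(p,q) and then F(p), F(q), F(p), F(q), F(p). Now v_q = Y + 5b, and v_m has not changed.
- Perform F(m) at a stop {e,m}, so that v_e = Y + |u|/2 + 2b.
- Since v_q − v_e = 3b − |u|/2 again, perform step 6. It gives v_q − v_p = b − |u|/4.

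Line m can be boarded only at the F(m) stop, and its riders all alight at the F(e) stop of the same fold. It is therefore empty outside the folds.

*One filter.* Put z_0 = b − 2 and z_i = |z_{i−1} − a_i|. All z_i lie in [0,1]. We claim that

z_r = dist(b−2, D(a)).  (A.4)

Let D_i = {±a_i ± … ± a_r} and D_{r+1} = {0}. For i ≥ 2, the set a_i + D_{i+1} is nonnegative, and D_i is its union with its mirror image. Hence dist(x, D_i) = dist(|x| − a_i, D_{i+1}) for every real x. Applying this for i = 2,…,r, starting from x = z_0 − a_1, proves (A.4).

Suppose that v_p = v_q, as is true at the destination. Shift p by 2, so that the corridor carries −z_0. If it carries −z_{i−1}/4^(i−1), add a_i/4^(i−1) and fold. It then carries −z_i/4^i. After r folds, add θ/4^r to obtain

u = (θ − z_r)/4^r.  (A.5)

Now append three stops of type {p,q,e}, with the moves M(p,q), F(p) and F(e). Call the first the *counting stop*.

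Passengers reach the F(p) stop just before the counting stop. They are on p, q or e, and all leave it on p. At the counting stop they all alight if u > 0, and all stay if u < 0. By (A.4) and (A.5), the alighting arc of p realizes the filter.

After the move F(e) we again have v_p = v_q, so the next filter can be appended. The last stop constructed is the origin. The numbers of stops are as stated.

*Size of the data.* All shifts other than masks are bounded by a constant and have polynomial binary length. A masking shift disappears at once, since the masked label is replaced by σ. Thus all arrival labels are O(n) in absolute value, and masking shifts of size O(n) suffice. ∎

### Theorem 5 - The number of breakpoints

**Proof** - There are at most 4^(kn) hyperpaths, which gives the upper bound.

For the lower bound, realize the filter a_i = 2^(−i), θ = 2^(−r−1). The set D(a) consists of the odd multiples of 2^(−r) in (0,1). The flow on the realizing arc therefore switches between 0 and 1 whenever b−2 crosses one of the 2^r odd multiples of 2^(−r−1) in (0,1).

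If S were affine around such a point, (A.3) would give a hyperpath that is shortest on both sides of it, contrary to (4). All these points are thus breakpoints. ∎

### Theorem 6 - Hardness of calibration

**Proof** - Membership in NP is part of Theorem 3. We reduce from Partition, which is NP-complete (Karp, 1972): given positive integers s_2,…,s_r, decide whether ±s_2 ± … ± s_r = 0 for some choice of signs.

Let δ be the largest number of the form 2^(−j) with δΣs_i ≤ 2^(−r). Put θ = δ/4 and

a_i = 2^(−i) for i ≥ 1;  a′_1 = 1/2;  a′_i = 2^(−i) + δs_i for i ≥ 2.

Both (a,θ) and (a′,θ) are filters, because a_i − Σ_{j>i} a_j = 2^(−r) ≥ δΣs_i. Realize them in one corridor.

Compare a point of D(a) with a point of D(a′). If they come from different sign vectors, their distance is at least 2^(1−r) − 2^(−r) ≥ δ. If they come from the same sign vector, their distance is δ|Σ ±s_i|, which is either 0 or at least δ.

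If the Partition instance has a solution, the two sets have a common point in (0,1). Taking b−2 equal to this point gives case 1). Otherwise the sets are at distance at least δ. Every value b−2 is then at distance at least 2θ from one of them, which gives case 2).

For the last statement, consider the margins of the choices used in this argument. A masked label exceeds σ by at least 1. At a counting stop, staying and alighting differ in cost by u if u > 0, and by |u|/2 if u < 0. We used only counting stops with |u| ≥ θ/4^r.

Take ε = θ/(13n·4^r). At an equilibrium of the congested model, the hyperpaths in use are shortest for the resulting arc costs. Each arc cost has risen by at most 2ε, and a path has at most 3n arcs. So the value of every choice has risen by between 0 and 6nε < θ/(2·4^r). All the strict preferences used above persist, and so do cases 1) and 2). ∎

### Theorem 7 - Bounded integer travel times

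**Proof** - Put λ = b−2 ∈ [0,1]. The moves F, A (with γ = 0) and M, combined with shifts by −1 or ±2, give the operations

v_ℓ ← v_j + λ,
v_ℓ ← (v_j + v_j′ + λ)/2, if |v_j − v_j′| ≤ 2,
v_ℓ ← min(v_ℓ, v_j + λ), if |v_ℓ − v_j| ≤ 2.

For the third, shift ℓ by 2 before M(ℓ,j) and by −2 after it. Each operation uses a stop served only by the lines named, so no other label changes.

Say that the corridor *holds* (f,g,h) if three lines have labels Z+f, Z+g, Z+h for a common function Z. The fourth line is spare. To *raise* an entry, copy it onto the spare line by the first operation. This adds λ to it, and its old line becomes spare.

The entries may be named in any order. Each of the following transformations takes at most four stops and adds λ to Z. In (i) and (ii) we require −2 ≤ f−g ≤ 1, so that |f+λ−g| ≤ 2.

(i) *Replace any one entry by (f+g)/2.* Raise f. Write (f+g)/2 + λ on the spare line by the second operation. Discard the entry to be replaced, and raise whichever of g and h remain.

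(ii) *Replace f, g by min(f,g), (f+g)/2.* Raise f and write the mean as in (i). Turn f+λ into min(f,g)+λ by the third operation. Discard g and raise h.

(iii) *Replace h by f.* Copy f onto the line of h, then raise f and g.

We may also add 1 to an entry by a shift. From (0,0,0), which is held at the destination, one raise and one shift give (0,λ,1).

*Tests.* To compare entries f and g with |f−g| ≤ 1, raise f onto a line p and apply the third operation to p and the line of g. At this stop the riders of p alight if f > g and stay if f < g. Then append F(p) at the three stops {p,ℓ}, ℓ ≠ p. These force every passenger to reach the test on p. They also give the other three lines equal labels, so that the corridor again holds (0,0,0).

*Breakpoints.* Suppose that the corridor holds (0,d,t), where t is a constant and 0 ≤ d ≤ t ≤ 1. Transformations (i), (i) and (ii) give in turn

(0, d, t/2),  (d/2, d, t/2),  (d/2, min(d,t/2), d/2 + t/4).

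Absorbing d/2 into Z leaves (0, min(d,t−d)/2, t/4). The ratio d/t has been replaced by τ(d/t), where τ(x) = 2 min(x,1−x).

Start from (0,λ,1) and repeat this r times. Then form t/2 by (i) and test it against d. The r-th iterate of τ crosses 1/2 exactly 2^r times on [0,1]. As in Theorem 5, we obtain 2^r breakpoints with O(r) stops.

*Filters with dyadic data.* Suppose that the first two entries are 0 and d ∈ [0,1]. Any dyadic constant α ∈ [0,1) can be placed in the third entry h as follows. Set h = 0 by (iii). For each binary digit of α, from the last to the first, add the digit to h and replace h by its mean with the entry 0. This uses (i) with f = 0 and 0 ≤ g ≤ 2.

If d = z_{i−1}/2^(i−1), construct α = a_i/2^(i−1) and apply (ii) to d and α. Absorbing their minimum into Z leaves the entries 0 and |d−α|/2 = z_i/2^i, and an unneeded entry in [−1,0].

Starting from d = λ, we reach z_r/2^r. Construct θ/2^r and test it against this entry. By (A.4), the alighting arc of the test realizes the filter. The two filters in the proof of Theorem 6 are dyadic and have polynomial binary length, so that reduction applies with polynomially many stops.

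*Size of the data.* Between transformations, the entries differ by at most 2. The spare line's label was in use during the latest transformation or test. Hence the four labels always differ by at most an absolute constant, and one fixed integer serves for every mask. All other shifts are bounded integers. Adding a common integer puts all travel times in {1,…,C}. ∎

### Theorem 8 - Several classes

**Proof** - We use the theorem of Ben-Or (1983): a subset of ℝ^K decided by an algebraic computation tree of depth h has at most 2^O(h+K) connected components.

Take the corridor and the arc from the proof of Theorem 5, with r = ⌊(n−3)/10⌋. Let J be the set of b ∈ [2,3] with dist(b−2, D(a)) < θ. It consists of 2^(r−1) intervals with disjoint closures.

Suppose that a tree of depth h computes the aggregated flow. With O(K) further steps, it decides the set V of inputs in [2,3]^K on which its output equals K. By (4), V contains J^K and is contained in the closure of J^K, however ties are resolved. So V has at least 2^((r−1)K) components. Ben-Or's theorem gives h + K = Ω(rK), and hence h = Ω(nK) for sufficiently large n.

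For an all-stop or pairwise corridor, store the polynomially many breakpoints in the tree. For each piece of S, also store the flow that one shortest hyperpath puts on the given arc. One binary search and one addition per class then suffice. ∎
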